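# On the Limits of Distribution-Free Shrinkage: A Large Sample Covariance Matrix Determines Exactly Three Moments of the Population Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal linear shrinkage estimator of Bodnar, Gupta and Parolya is computed from the sample covariance matrix $S_n$ alone. Apart from moment bounds, it needs only that the length of an observation concentrates. We determine what else can be done on these terms when $p/n\to c\in(0,\infty)$. A continuous functional of the population spectral distribution can be estimated consistently if and only if it is a function of the first three moments. The quantity $p^{-1}\operatorname{tr}(\Sigma_nf(S_n))$, which determines the optimal weight of $f(S_n)$, can be estimated if and only if $f$ is a polynomial of degree at most two. Consequently, quadratic shrinkage toward a target attains its oracle almost surely, whereas the cubic and the fully nonlinear oracles cannot be attained. The negative results hold for all measurable functions of $S_n$.

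## 1. Introduction

A large covariance matrix often has to be estimated from summary data, when the sample covariance matrix $S_n$ and the sample size $n$ are available but the observations are not. If the dimension $p$ is comparable to $n$, then $S_n$ must be shrunk, and the amount of shrinkage must be read from $S_n$ itself.

The linear shrinkage estimator of Ledoit and Wolf (2004) uses the individual observations. Bodnar et al. (2014) constructed an optimal linear shrinkage estimator (OLSE) $\hat\alpha S_n+\hat\beta\Sigma_0$ with a general target $\Sigma_0$ that does not. It rests on an estimator of the Frobenius norm of the population matrix $\Sigma_n$, which goes back to Girko (1995). They assume that the observations are linear transforms of vectors with independent entries. However, the Frobenius norm estimator needs only that the length of an observation concentrates.

For linear transforms of independent entries, much more can be learned from $S_n$. The whole population spectral distribution can be estimated (El Karoui (2008), Deitmar (2025)), and so can the optimal nonlinear shrinkage rule (Ledoit and Péché (2011), Ledoit and Wolf (2012)). Most recently, Bodnar et al. (2026) obtained bona fide polynomial shrinkage estimators of every degree. These methods invert the Marchenko–Pastur equation, whose validity is tied to the concentration of general quadratic forms (Bai and Zhou (2008), Yaskov (2016)). The equation can fail for elliptical laws and for mixtures (El Karoui and Kösters (2011), Benaych-Georges and Couillet (2016)). Cycle statistics (Kong and Valiant (2017)) and sample splitting (Lam (2016), Lamrani et al. (2025)) avoid the inversion, but they return to the observations.

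The failure of one formula does not exclude another. We therefore ask: *under the condition that makes the OLSE work, which functionals of $\Sigma_n$ can be estimated from $S_n$, and which shrinkage families can be tuned?* To our knowledge this question has not been considered.

Exactly one further step is possible. The Frobenius norm can be supplemented by the third spectral moment, and $S_n$ by $S_n^2$. The positive half of this statement is elementary, and the main contribution is the converse. Its proof has two parts. First, we construct many pairs of Gaussian mixtures with exactly the same limiting sample spectrum. Second, we replace any such pair by populations with the same limiting behavior whose sample covariance matrices are indistinguishable in total variation.

Section 2 gives the assumptions and the required random matrix theory. Section 3 treats the oracle quadratic estimator. Section 4 contains the bona fide estimator and the main theorems. Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Appendix.

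## 2. Preliminary results and assumptions

Throughout, $p/n\to c\in(0,\infty)$. The notation is as follows.

- $y_1,\dots,y_n$ are i.i.d. centered vectors in $\mathbb R^p$ with covariance matrix $\Sigma_n$. Their law is called the *population*.
- $S_n=n^{-1}\sum_iy_iy_i'$ and $\hat g=n^{-1}\operatorname{tr}S_n$.
- $H_n$ is the empirical distribution of the eigenvalues of $\Sigma_n$, and $h_k=p^{-1}\operatorname{tr}\Sigma_n^k$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

A sequence of populations is *admissible* if it satisfies three assumptions.

**(A1)** $\sup_n\|\Sigma_n\|<\infty$.

**(A2)** $\sup_nE(\|y_1\|^2/n)^k<\infty$ for every $k$.

**(A3)** $\operatorname{Var}(\|y_1\|^2/n)\to0$.

Nothing else is assumed about the dependence between coordinates. The bounds (A1) and (A2) are stronger than their counterparts in Bodnar et al. (2014), which only strengthens the negative results. Given these bounds, (A3) is necessary and sufficient for the consistency of their estimator $p^{-1}\operatorname{tr}S_n(S_n-\hat gI)$ of $h_2$. Indeed, this statistic concentrates (see the proof of Theorem 3.1), and its bias is $c^{-1}\operatorname{Var}(\|y_1\|^2/n)+o(1)$.

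A quantity $\vartheta_n=\vartheta_n(\Sigma_n,S_n)$ is called *estimable* if there are measurable functions $T_n$ such that $T_n(S_n)-\vartheta_n\to0$ in probability for every admissible sequence.

We next recall the Gaussian theory. Let $\rho\ne0$ be a finite measure with compact support in $(0,\infty)$ and total mass $|\rho|$. For large $|z|$, let $\omega_\rho(z)\sim z$ be the solution of

$$z=\omega+\int\frac{x\omega}{\omega-x}\,\rho(dx).\tag{2.1}$$

**Theorem 2.1** [Silverstein (1995), Ledoit and Péché (2011), Rubio and Mestre (2011)]. *Let $\Lambda=\Lambda_K$ be symmetric with eigenvalues $\tau_i\in\operatorname{supp}\rho$, where $K^{-1}\sum_i\delta_{\tau_i}\Rightarrow\rho$ as $K\to\infty$. Let $W=\sum_{i\le N}x_ix_i'$ with independent $x_i\sim\mathcal N(0,\Lambda/K)$ and $N/K\to1$. Then, for continuous $f$, almost surely*

$$\frac1K\operatorname{tr}f(W)\to\int f\,dF_\rho+(|\rho|-1)f(0),\qquad\frac1K\operatorname{tr}(\Lambda f(W))\to\int f\,d\Theta_\rho .$$

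*The compactly supported measures $F_\rho$ and $\Theta_\rho$ are determined by*

$$\int\frac{F_\rho(dx)}{z-x}=\frac1{\omega_\rho(z)},\qquad\int\frac{\Theta_\rho(dx)}{z-x}=1-\frac{\omega_\rho(z)}z,\tag{2.2}$$

*and $F_\rho((0,\infty))=\min(1,|\rho|)$.*

A *mixture* is a finite formal convex combination $\mathfrak m=\sum_lw_l[\rho_l]$ in which all $\rho_l$ have the same first moment $g$ and $\sum_lw_l|\rho_l|\le c$. We write $\rho_{\mathfrak m}$, $F_{\mathfrak m}$ and $\Theta_{\mathfrak m}$ for the $w$-averages of $\rho_l$, $F_{\rho_l}$ and $\Theta_{\rho_l}$.

To realize $\mathfrak m$, place matrices $\Lambda_l$ from Theorem 2.1, with $K=w_ln$, on orthogonal subspaces. Draw $y$ from $\mathcal N(0,\Lambda_l/w_l)$ with probability $w_l$. This sequence is admissible, with $\|y\|^2/n\to g$. The spectral distributions of $\Sigma_n$ and $S_n$ tend to

$$H_{\mathfrak m}=c^{-1}\big(\rho_{\mathfrak m}+(c-|\rho_{\mathfrak m}|)\delta_0\big),\qquad F^\circ_{\mathfrak m}=c^{-1}\big(F_{\mathfrak m}+(c-1)\delta_0\big).$$

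Let $\xi_{\mathfrak m}$ be the density of $c^{-1}\Theta_{\mathfrak m}$ with respect to $F^\circ_{\mathfrak m}$. Then

$$p^{-1}\|f(S_n)-\Sigma_n\|_F^2\to\int(f-\xi_{\mathfrak m})^2\,dF^\circ_{\mathfrak m}+\text{const},\tag{2.3}$$

where the constant does not depend on $f$. For a single component, $\xi_{\mathfrak m}$ is the Ledoit–Péché shrinkage function.

## 3. Optimal quadratic shrinkage estimator

Let $\Sigma_0$ be a nonrandom symmetric target, scaled so that $\|\Sigma_0\|_F^2=p$. Consider the family

$$\alpha S_n+\beta\Sigma_0+\gamma S_n^2.\tag{3.1}$$

Put $\langle A,B\rangle=p^{-1}\operatorname{tr}(AB)$, and let $G_n$ be the Gram matrix of $(S_n,\Sigma_0,S_n^2)$. The oracle intensities minimize the loss $p^{-1}\|\cdot-\Sigma_n\|_F^2$, and therefore solve

$$G_n(\alpha,\beta,\gamma)'=b_n,\qquad b_n=\big(\langle\Sigma_n,S_n\rangle,\langle\Sigma_n,\Sigma_0\rangle,\langle\Sigma_n,S_n^2\rangle\big)'.$$

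Only $b_n$ is unknown. The next theorem removes $\Sigma_n$ from it.

**Theorem 3.1.** *Assume (A1)–(A3), and let $C_n$ be nonrandom with bounded spectral norm. Then $p^{-1}\operatorname{tr}(C_nR_n)\to0$ almost surely when $R_n$ is any of*

$$\Sigma_n-S_n,\qquad S_n\Sigma_n-S_n(S_n-\hat gI),\qquad S_n\Sigma_nS_n-S_n(S_n-\hat gI)^2 .$$

**Corollary 3.1.** *Under (A1)–(A3), $h_1,h_2,h_3$ are strongly consistently estimated by*

$$\hat h_k=p^{-1}\operatorname{tr}\prod_{j=0}^{k-1}(S_n-j\hat gI),\qquad k=1,2,3.$$

*Proof.* Take $C_n=I,\Sigma_n,\Sigma_n^2$. Up to terms that vanish almost surely, $h_1=\hat h_1$, $h_2=\langle\Sigma_n,S_n\rangle=\hat h_2$, and $h_3=\langle\Sigma_n^2,S_n\rangle=\langle\Sigma_n,S_n^2\rangle-\hat g\langle\Sigma_n,S_n\rangle=\hat h_3$. ∎

## 4. Bona fide estimators and their limits

Let $\widehat\Sigma_Q$ be the member of (3.1) with intensities $G_n^{-1}\hat b_n$, where

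$$\hat b_n=\big(\hat h_2,\ \langle S_n,\Sigma_0\rangle,\ \langle S_n,(S_n-\hat gI)^2\rangle\big)'.$$

A generalized inverse is used if $G_n$ is singular. The *regret* of an estimator in a family is its loss minus the smallest loss in that family.

**Theorem 4.1.** *Assume (A1)–(A3), $\liminf h_1>0$ and $\sup_n\|\Sigma_0\|<\infty$. Then the regret of $\widehat\Sigma_Q$ in (3.1) tends to zero almost surely. In particular, $\widehat\Sigma_Q$ is asymptotically never worse than the OLSE with the same target.*

For $\Sigma_0=I$ this is the second-order estimator of Bodnar et al. (2026), which therefore does not need independent entries. The next two theorems are our main results.

**Theorem 4.2.** *Let $f$ be continuous on $[0,\infty)$ with at most polynomial growth. Then $p^{-1}\operatorname{tr}(\Sigma_nf(S_n))$ is estimable if and only if $f$ is a polynomial of degree at most two.*

**Corollary 4.1.** *Let $f$ be as in Theorem 4.2, but not such a polynomial. Let $\mathcal L_n$ be a linear space of symmetric matrices, possibly depending on $S_n$, that contains $f(S_n)$. No estimator $\widehat\Sigma(S_n)\in\mathcal L_n$ has regret in $\mathcal L_n$ tending to zero in probability for all admissible sequences.*

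*Proof.* The regret is the squared distance from $\widehat\Sigma$ to the projection of $\Sigma_n$ on $\mathcal L_n$. Hence
$$\langle\widehat\Sigma-\Sigma_n,f(S_n)\rangle^2\le\text{regret}\cdot p^{-1}\|f(S_n)\|_F^2 .$$
The last factor is bounded in probability by (7.1). Vanishing regret would thus make $\langle\Sigma_n,f(S_n)\rangle$ estimable. ∎

The corollary covers polynomial shrinkage of every degree above two, with any targets. It also covers the space of all functions of $S_n$, that is, nonlinear shrinkage.

**Theorem 4.3.** *Fix $M>0$ and restrict attention to admissible sequences with $\|\Sigma_n\|\le M$. Let $\Psi$ be a weakly continuous real function on the probability measures on $[0,M]$. Then $\Psi(H_n)$ is estimable if and only if $\Psi(H)$ depends on $H$ only through its first three moments.*

In particular, $p^{-1}\operatorname{tr}\Sigma_n^4$ has no consistent estimator. The information is lost in passing from the observations to $S_n$. If the sample is split into $k$ nearly equal parts with sample covariance matrices $S^{(1)},\dots,S^{(k)}$, then $p^{-1}\operatorname{tr}(S^{(1)}\cdots S^{(k)})$ is unbiased for $h_k$, and it concentrates as in the proof of Theorem 3.1.

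Two populations with the same limiting sample spectrum do not by themselves prove these theorems, because an estimator could use eigenvalue spacings or other fine features of $S_n$. The next result removes this possibility.

**Theorem 4.4.** *Let $\mathfrak m_0,\mathfrak m_1$ be mixtures supported in $(0,M]$ with $F_{\mathfrak m_0}=F_{\mathfrak m_1}$. Let $f$ be continuous with at most polynomial growth. There are $C<\infty$, $\delta_n\to0$ and random populations $\mathbb P_n^0,\mathbb P_n^1$ with the following properties.*

*(i) Every realization is centered and satisfies $\|\Sigma_n\|\le M$, $Ee^{\|y_1\|^2/n}\le C$ and $\operatorname{Var}(\|y_1\|^2/n)\le\delta_n$.*

*(ii) Draw $\mathbb P_n^j$, and then draw $n$ observations from it. The resulting laws of $S_n$ for $j=0,1$ have total variation distance tending to zero.*

*(iii) In experiment $j$, $H_n\Rightarrow H_{\mathfrak m_j}$ and $n^{-1}\operatorname{tr}(\Sigma_nf(S_n))\to\int f\,d\Theta_{\mathfrak m_j}$ in probability.*

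Finally, the gain from nonlinear shrinkage can be reversed exactly by a change of population that leaves the limiting sample spectrum unchanged.

**Theorem 4.5.** *For every $c$ there are a Gaussian model $\mathfrak m_0$ and a two-component mixture $\mathfrak m_1$ with the same limiting sample spectrum $F^\circ$, such that $\xi_{\mathfrak m_1}$ is affine and $d=\int(\xi_{\mathfrak m_0}-\xi_{\mathfrak m_1})^2dF^\circ>0$.*

The limit of the OLSE with identity target depends only on $F^\circ$, so it is $\xi_{\mathfrak m_1}$ in both models. By (2.3), the Ledoit–Péché rule $\xi_{\mathfrak m_0}$ beats the OLSE by $d$ under the Gaussian model and loses to it by $d$ under the mixture.

## 5. Numerical illustration

The values in this section are limits computed from formulas. Take $\Sigma_0=I$ and scale so that $h_1=1$. Let $V_2,V_3$ be the central moments of the limiting population spectrum, and let $\mu_2,\mu_3,\mu_4$ be those of the limiting sample spectrum. Project $S_n^2$ off $I$ and $S_n$ and apply Theorem 3.1. This shows that the quadratic term reduces the loss by

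$$\frac{c^2(V_3-2V_2^2)^2}{(V_2+c)^2\,(\mu_4-\mu_2^2-\mu_3^2/\mu_2)},\qquad\mu_2=V_2+c,\quad\mu_3=V_3+3cV_2+c^2 .$$

The gain is therefore strict exactly when $V_3\ne2V_2^2$, whatever the distribution.

We use the design of Bodnar et al. (2014), with eigenvalues proportional to $0.1$, $5$ and $10$ in equal numbers. We compare Gaussian data with the *axis population*, in which $y=\pm(\operatorname{tr}\Sigma_n)^{1/2}e_j$ and $j$ has probability proportional to the $j$th eigenvalue. The fourth moment of the sample spectrum is $h_4+c(4h_3+2h_2^2)+6c^2h_2+c^3$ in the first case and $h_4+6ch_3+7c^2h_2+c^3$ in the second. The table gives the reduction in loss relative to $S_n$.

| $c$ | OLSE | $\widehat\Sigma_Q$, Gaussian | $\widehat\Sigma_Q$, axis |
|---|---|---|---|
| $1/3$ | 34.1% | 60.2% | 53.1% |
| $2$ | 75.6% | 77.9% | 76.8% |

## 6. Summary

When only the length of an observation is known to concentrate, the sample covariance matrix determines three moments of the population spectrum and supports shrinkage of degree two. Both numbers are sharp for every $c$.

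The populations in Theorem 4.4 have many low-dimensional components, and their one-dimensional marginals need not have bounded kurtosis. We do not decide whether the impossibility for *all* estimators persists under such a bound. For procedures whose limits are determined by the limiting sample spectrum, the proofs give counterexamples that are Gaussian mixtures with at most three components.

## 7. Appendix

The index $n$ is dropped from $S_n$ and $\Sigma_n$.

### Proof of Theorem 3.1

Put $A_i=y_iy_i'/n$, $S_{(i)}=S-A_i$, $g_i=\operatorname{tr}A_i$ and $g=Eg_1$. We first show that

$$\sup_nn^{-1}E\operatorname{tr}S^k<\infty\quad\text{for every }k.\tag{7.1}$$

We have $n^{-1}E\operatorname{tr}S^{k+1}=E\operatorname{tr}A_1(A_1+S_{(1)})^k$. A term of the expansion that contains $j$ factors $S_{(1)}$ is a product of $k+1-j$ numbers $a_l=y_1'S_{(1)}^ly_1/n$, whose indices sum to $j$. Hölder's inequality gives $a_l\le g_1^{1-l/k}a_k^{l/k}$, so each term is at most $g_1^{k+1}+a_k$. Since $Ea_k\le\|\Sigma\|\,n^{-1}E\operatorname{tr}S^k$, (7.1) follows by induction. In particular, every $L^k$ norm of $\|S\|$ is $O(n^\epsilon)$ for every $\epsilon>0$.

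Let $X$ be the trace of a product of $m$ copies of $S$ and finitely many bounded nonrandom matrices. Replacing $S$ by $S_{(i)}$ changes $X$ by at most $Cg_i\|S\|^{m-1}$. Burkholder's inequality gives $\|X-EX\|_{L^k}=O(n^{1/2+\epsilon})$, so $(X-EX)/n\to0$ almost surely. We may therefore replace $\hat g$ by $g$ and compare expectations.

With $d_i=g_i-g$, the identity $A_i^2=g_iA_i$ gives

$$(S-gI)S=\sum_i(S_{(i)}+d_iI)A_i,\qquad S(S-gI)^2=\sum_i(S_{(i)}+d_iI)A_i(S_{(i)}+d_iI).$$

The terms without $d_i$ have total expectations $ES_{(1)}\Sigma$ and $ES_{(1)}\Sigma S_{(1)}$. Here $S_{(1)}$ may be replaced by $S$ at a cost $O(n^{\epsilon-1})$ in the normalized trace. The remaining terms contribute at most

$$C\,E\big[|d_1|g_1+|d_1|(g_1a_2)^{1/2}+d_1^2g_1\big].$$

This tends to zero, because $Ea_2$ is bounded and $d_1\to0$ in every $L^k$. Finally, $ES=\Sigma$. ∎

### Proof of Theorem 4.1

When $G_n$ is invertible, the regret equals $(\hat b_n-b_n)'G_n^{-1}(\hat b_n-b_n)$. By the preceding proof, $\hat b_n-b_n\to0$ and $G_n-EG_n\to0$ almost surely, and $EG_n$ is bounded. It remains to bound $EG_n$ from below.

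Put $\bar A_i=A_i-\Sigma/n$. The second-order Hoeffding component of (3.1) is $\gamma\sum_{i<j}(\bar A_i\bar A_j+\bar A_j\bar A_i)$. We have

$$E\|A_1A_2+A_2A_1\|_F^2\ge2\|EA_1^2\|_F^2\ge2g^4/p,$$

and centering changes the square root of the left side by $O(1/n)$. So the quadratic form of $EG_n$ at $(\alpha,\beta,\gamma)$ is at least $\gamma^2(g^4/c^2+o(1))$. When $\gamma=0$, the first-order component gives the lower bound $\alpha^2(g^2/c+o(1))$. If the form tended to zero along a sequence of unit vectors, then $\gamma$, $\alpha$ and $\beta$ would in turn tend to zero, which is impossible. ∎

### Proof of Theorem 4.4

The reduction to two priors is standard (Tsybakov (2009)). Hiding points among independent ones resembles the blanket argument of Balle et al. (2019). The cancellation of first-order terms in Lemma 7.1 has an analogue in Han and Niles-Weed (2024).

A *cluster* is a finite multiset in $(0,\infty)$. For a finite measure $Q$ on clusters, let $\mathrm{PC}(Q)$ be the law of the union of the clusters of a Poisson process with intensity $Q$. A measure on $(0,\infty)$ is regarded as a measure on one-point clusters. The $r$th factorial measure of $Q$ counts ordered $r$-tuples of distinct members of a cluster. For $r=1$ it is the mean measure. Put

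$$\sigma(dx)=x^{-1/2}e^{-2x}dx,$$

and let $\|\mu\|_*$ be the integral of $e^x$ against the total variation measure of $\mu$. Then $\|\sigma\|_*=\sqrt\pi$.

**Lemma 7.1.** *Let $Q,Q'$ be finite measures on clusters of at most $d$ points, with the same mean measure. Suppose that their factorial measures of orders $r\ge2$ have densities $k_r,k_r'\in L^2(\sigma^{\otimes r})$. Then, for all $n,\varepsilon>0$,*

$$d_{TV}\big(\mathrm{PC}(nQ+n\varepsilon\sigma),\mathrm{PC}(nQ'+n\varepsilon\sigma)\big)^2\le\sum_{r=2}^d\frac{n^2\|k_r-k_r'\|_2^2}{r!\,(n\varepsilon)^r}.$$

*Proof.* Let $0\le\Phi\le1$. Take independent $\Pi\sim\mathrm{PC}(n\varepsilon\sigma)$ and $X_t\sim\mathrm{PC}(ntQ+n(1-t)Q')$. Then

$$\frac d{dt}E\Phi(\Pi+X_t)=n\int E[\Phi(\Pi+X_t+\mathbf x)-\Phi(\Pi+X_t)]\,(Q-Q')(d\mathbf x).$$

Condition on $X_t$ and absorb it into $\Phi$. Let $D_x$ be the increment caused by adding the point $x$, and put $\phi_r(x_1,\dots,x_r)=ED_{x_1}\cdots D_{x_r}\Phi(\Pi)$. Expand the increment over the nonempty subsets of $\mathbf x$. The one-point subsets cancel because the mean measures agree, so the integral equals

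$$\sum_{r=2}^d\frac1{r!}\int\phi_r\,(k_r-k_r')\,d\sigma^{\otimes r}.$$

The Fock space identity (Last and Penrose (2011), Theorem 1.1) states that

$$\sum_{r\ge0}\frac{(n\varepsilon)^r}{r!}\|\phi_r\|_2^2=E\Phi(\Pi)^2\le1.$$

Apply the Cauchy–Schwarz inequality and integrate over $t\in[0,1]$. ∎

Fix $0<\varepsilon<1/4$. Both mixtures have the same $g$, namely the mean of $F_{\mathfrak m_j}$. A *block* consists of a rate $\lambda>0$ and a symmetric law on a Euclidean space. Its output is $W=\sum_{i\le N}x_ix_i'$, where $N\sim\mathrm{Poisson}(\lambda)$ and the $x_i$ are independent draws from that law. Its cluster consists of the nonzero eigenvalues of $W$.

**Step 1: Gaussian blocks.** For $\mathfrak m_j$, choose component $l$ with probability $w_l$, and choose $s$ uniformly in $[1-2\varepsilon,1-\varepsilon]$. Form the block with rate $K$ and law $\mathcal N(0,s\Lambda_l/K)$, where $\Lambda_l$ is as in Theorem 2.1 and has dimension $d_l$. Let $Q_j$ be $K^{-1}$ times the law of its cluster, and let $\mu_j$ be the mean measure of $Q_j$. We claim that

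$$\|\mu_0-\mu_1\|_*\to0\quad\text{as }K\to\infty.\tag{7.2}$$

Without the factor $s$, the mean measure converges weakly on $(0,\infty)$ to $F_{\mathfrak m_j}$. This follows from Theorem 2.1, and no mass escapes because $E\min(N,d_l)/K\to\min(1,|\rho_l|)$. Multiplication by the absolutely continuous variable $s$ turns weak convergence into convergence in total variation. A standard Gaussian $d\times N$ matrix has norm above $\sqrt d+\sqrt N+t$ with probability at most $e^{-t^2/2}$. Hence $Ee^{2\|W\|}$ is bounded for large $K$, and (7.2) follows.

For fixed $K\ge8M$, all factorial measures of $Q_j$ have bounded densities $k_{j,r}$ with respect to $\sigma^{\otimes r}$. Indeed, given $N$, the law of $(x_1,\dots,x_N)$ is at most $C_K^N$ times the Gaussian law in which each vector has covariance $MI/K$. Put $a=\min(N,d_l)$ and $b=\max(N,d_l)$. Under the latter law, the nonzero eigenvalues $t_1,\dots,t_a$ have density at most

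$$C_K^N\prod_{i=1}^a\frac{t_i^{(b-a-1)/2}e^{-4t_i}}{\Gamma((b-i+1)/2)}\prod_{i<k}|t_i-t_k|\le(C_K')^N\prod_{i=1}^at_i^{-1/2}e^{-2t_i}.$$

Here we used $t^ue^{-t}\le\Gamma(u+1)$. The bound is summable against the Poisson law of $N$.

Fix $K$ so large that $\|\mu_0-\mu_1\|_*\le\varepsilon$, that $\sum_lw_ld_l/K\le c+\varepsilon$, and that the block averages used in Step 4 are within $\varepsilon$ of their limits as $K\to\infty$.

**Step 2: a few extra points hide the difference.** Partition $(0,\infty)$ into $2^m$ intervals $I_a$ of equal $\sigma$-measure. Obtain $\tilde Q_j$ from $Q_j$ by independently redrawing each point from $\sigma$ conditioned on its interval. The factorial densities $\tilde k_{j,r}$ are the cell averages of $k_{j,r}$. By martingale convergence and dominated convergence, we can fix $m$ so that

$$\|k_{j,2}-\tilde k_{j,2}\|_2\le\varepsilon^2,\qquad\|\mu_j-\tilde\mu_j\|_*\le\varepsilon .$$

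Let $U_a$ be independent and uniform on $[0,1]$. In this step $|\cdot|$ denotes the total variation measure. Define

$$\Delta=\sum_{j=0}^1|\mu_j-\tilde\mu_j|,\qquad\kappa_j=(\tilde\mu_{1-j}-\tilde\mu_j)_++\varepsilon\sum_aU_a\,\sigma|_{I_a},$$

$$\nu_j=\varepsilon\sigma+\Delta+\kappa_j+\tilde\mu_j-\mu_j .$$

Then $\varepsilon\sigma\le\nu_j\le\bar\nu:=2\varepsilon\sigma+2\Delta+|\tilde\mu_0-\tilde\mu_1|$, and $\|\bar\nu\|_*\le11\varepsilon$. We claim that, after averaging over the $U_a$,

$$\limsup_{n'\to\infty}d_{TV}\big(\mathrm{PC}(n'(Q_0+\nu_0)),\mathrm{PC}(n'(Q_1+\nu_1))\big)\le2\varepsilon.\tag{7.3}$$

The measures $Q_j+\nu_j$ and $\tilde Q_j+\kappa_j+\varepsilon\sigma+\Delta$ have the same mean measure. By Lemma 7.1, replacing the first by the second costs at most $\varepsilon+o(1)$, uniformly in the $U_a$. The part $\varepsilon\sigma+\Delta$ is common to $j=0,1$. It therefore suffices to compare the averaged laws $\mathrm{PC}(n'(\tilde Q_j+\kappa_j))$.

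Under either law, given the interval counts, the points are independent draws from the conditioned versions of $\sigma$. So only the counts matter. The count in $I_a$ is

$$n'\max\{\tilde\mu_0(I_a),\tilde\mu_1(I_a)\}+O_P(\sqrt{n'})+Y_a .$$

The $Y_a$ are independent of each other and of the other terms. Given $U_a$, the variable $Y_a$ is Poisson with mean $LU_a$, where $L=\varepsilon n'\sigma(I_a)$. Thus

$$P(Y_a=k)=L^{-1}P(\mathrm{Poisson}(L)>k),$$

which decreases in $k$ and is at most $1/L$. A shift by $O(\sqrt{n'})$ changes this law by $o(1)$ in total variation. This proves (7.3).

**Step 3: producing the extra points.** For $u>0$, consider the one-dimensional block with $x=\pm\sqrt u$ and rate $\lambda(u)=\min(1,M)e^{-u}$. Its output is $Nu$. Let the values of $u$ form a Poisson process with intensity $n'e^{\lambda(u)}\lambda(u)^{-1}\eta(du)$. The nonzero outputs then form a Poisson process with intensity $n'(\eta+\mathcal T\eta)$, where

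$$\int\phi\,d(\mathcal T\eta)=\int\sum_{k\ge2}\frac{\lambda(u)^{k-1}}{k!}\phi(ku)\,\eta(du).$$

The operator $\mathcal T$ is positive, and its norm for $\|\cdot\|_*$ is at most $e-2<1$. Choose

$$\eta_j=\sum_{k\ge0}\mathcal T^k\big(\bar\nu+(-1)^k\nu_j\big)\ge0 .$$

Then $\eta_j+\mathcal T\eta_j$ equals $\nu_j$ plus a nonrandom positive measure that does not depend on $j$. Also $\|\eta_j\|_*\le80\varepsilon$. So, with probability tending to one, there are at most $C_0\varepsilon n'$ of these blocks, where $C_0$ depends only on $M$.

Take them together with a $\mathrm{Poisson}(n'/K)$ number of independent Gaussian blocks. By (7.3), the laws of the pooled nonzero eigenvalues for $j=0,1$ are within $2\varepsilon+o(1)$ of each other.

**Step 4: a sample of exactly $n$ observations.** Put $n'=n/(1+C_1\varepsilon)$, where $C_1=(C_0+2)\max(1,1/c)$. Let $\Gamma$ be the $(n+1)$st point of an independent unit-rate Poisson process on $(0,\infty)$, so that $\Gamma/n\to1$. With probability tending to one, the blocks have total dimension at most $p$ and total rate $\sum_b\lambda_b<\Gamma$.

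On this event, place the blocks on orthogonal subspaces of $\mathbb R^p$ and apply an independent Haar orthogonal matrix. Define the population as follows. With probability $\lambda_b/\Gamma$, set $y=\sqrt n\,x$, where $x$ is drawn from block $b$. Otherwise set $y=0$.

Assign to the blocks consecutive intervals of lengths $\lambda_b$, starting at zero, and let $N_b$ count the Poisson points in interval $b$. Given the blocks, the $N_b$ are independent Poisson variables. Given also $\Gamma>\sum_b\lambda_b$, they are the multinomial block counts of $n$ observations from our population, because the first $n$ points form a uniform sample on $[0,\Gamma]$. Thus, up to the rotation and padding by zeros,

$$S=\bigoplus_bW_b,\qquad\Sigma=\frac n\Gamma\bigoplus_bE(W_b\mid\text{blocks}).$$

The law of $S$ is orthogonally invariant, so it is determined by the law of the nonzero eigenvalues. The distance in (ii) is therefore at most $2\varepsilon+o(1)$.

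A Gaussian block has mean output $s\Lambda_l$, and a one-dimensional block has mean output $u\lambda(u)\le M/e$. Hence $\|\Sigma\|\le M$ with probability tending to one.

The zero observation has probability $O(\varepsilon)$. There are $O(\varepsilon n)$ one-dimensional blocks. For them, $\lambda(u)e^u\le1$, and $u\lambda(u)f(Nu)$ is bounded in $L^2$ uniformly in $u$. Apply the law of large numbers to the Gaussian blocks, and use Theorem 2.1 with the exponential bound of Step 1. With probability tending to one,

$$Ee^{\|y\|^2/n}\le C,\qquad E(\|y\|^2/n-g)^2\le C\varepsilon,$$

where $C$ does not depend on $\varepsilon$. In the same sense, the two limits in (iii) hold up to errors that tend to zero with $\varepsilon$.

If the construction or one of the bounds on the population fails, use the point mass at zero instead. Finally, let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly. ∎

Every sequence of populations satisfying (i) is admissible. A consistent estimator is therefore uniformly consistent over these populations, and hence consistent in both experiments. By (ii) and (iii), we obtain:

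**(∗)** *Suppose $F_{\mathfrak m_0}=F_{\mathfrak m_1}$. Then estimability in Theorem 4.2 implies $\int f\,d\Theta_{\mathfrak m_0}=\int f\,d\Theta_{\mathfrak m_1}$. For mixtures supported in $(0,M]$, estimability in Theorem 4.3 implies $\Psi(H_{\mathfrak m_0})=\Psi(H_{\mathfrak m_1})$.*

### Proof of Theorem 4.2

Sufficiency follows from Theorem 3.1. For necessity we construct straight lines of Gaussian sample spectra. They pass through the inverse Marchenko–Pastur population, for which linear shrinkage is known to be optimal (Bun et al. (2016)).

Fix $g>0$ and $[a,b]=[x_0-2r,x_0+2r]\subset(0,\infty)$. Let $J(v)=x_0+r(v+1/v)$, and let $v_0$ be its zero in $(-1,0)$. Put

$$k=g/|v_0|,\qquad q=1+k/r,\qquad Z(v)=J(v)+k(v-v_0)=x_0+g+r(qv+1/v).$$

**Lemma 7.2.** *Let $P$ be holomorphic in $|v|<3$, real on the real axis, and sufficiently small in supremum norm. Put $\chi=v^2(1-v^2)^2P$. There is a continuous density $\rho_\chi\ge0$ on $[a,b]$, vanishing at the endpoints and with first moment $g$, such that*

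$$\omega_{\rho_\chi}(Z(v))=\frac{J(v)}{1+\chi(v)}\quad\text{near }v=0,\qquad1-|\rho_\chi|=(1+\chi(v_0))\frac{1-qv_0^2}{1-v_0^2}.\tag{7.4}$$

*For any real polynomial $P$, the map $t\mapsto\rho_{t\chi}\in C[a,b]$ is smooth near zero. At $x=J(v)$ with $v=e^{i\theta}$ and $0<\theta<\pi$,*

$$\partial_t^2\rho_{t\chi}(x)\big|_{t=0}=\frac1\pi\,\partial_x\operatorname{Im}\big[v^4(1-v^2)^3(1-qv^2)P(v)^2\big].\tag{7.5}$$

*Proof.* We solve $J(v)=J(\zeta)(1+\chi(v))$ for $v$. The equation reads

$$r(v-\zeta)(1-v\zeta)+\zeta J(\zeta)\,v\chi(v)=0.$$

Substitute $v=\zeta+\zeta(1-\zeta^2)w$. Then both $1-v\zeta$ and $1-v^2$ are divisible by $1-\zeta^2$. Division by $\zeta(1-\zeta^2)^2$ gives

$$rw(1-\zeta^2w)+\zeta^3J(\zeta)\,T(\zeta,w)\,P(v)=0,$$

where $T$ is a fixed real polynomial.

For $|\zeta|\le2$ and small $P$, Rouché's theorem gives a unique root with $|w|<1/20$. It is holomorphic in $\zeta$, and also in $t$ when $P$ is replaced by $tP$. It is real for real $\zeta$, vanishes at $v_0$, and is $O(|\zeta|^2\sup|P|)$. Consequently, $\varphi(\zeta)=Z(v(\zeta))-J(\zeta)$ is holomorphic in $|\zeta|<2$, and

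$$\varphi(0)=g,\qquad\varphi(v_0)=0,\qquad\varphi(\zeta)=k(\zeta-v_0)+O(\sup|P|).$$

Its Taylor coefficients are real, so $\operatorname{Im}\varphi(e^{i\theta})=(k+O(\sup|P|))\sin\theta\ge0$ on $[0,\pi]$. Define

$$\rho_\chi(x)=\frac{\operatorname{Im}\varphi(e^{i\theta})}{\pi x^2},\qquad x=x_0+2r\cos\theta .$$

For $j\ge1$ and $0<|\zeta|<1$ we have $\pi^{-1}\int_a^b\sin(j\theta)(J(\zeta)-x)^{-1}dx=\zeta^j$. It follows that

$$\int\frac{x^2\rho_\chi(x)}{J(\zeta)-x}\,dx=\varphi(\zeta)-g.$$

At $\zeta=v_0$ this says that the first moment is $g$. Hence (2.1) holds with $\omega=J(\zeta)$ and $z=Z(v(\zeta))$, which is the first part of (7.4). Dividing (2.1) by $\omega$ and letting $\zeta\to v_0$ gives the second part, since $Z'/J'=(1-qv^2)/(1-v^2)$.

For (7.5), use $u=1/J(v)$ as a local coordinate near $e^{i\theta}$. The equation becomes $u+tu\chi=1/x$. Lagrange inversion gives

$$\partial_t^2Z\big|_{t=0}=\partial_u\big(u^2\chi^2\partial_uZ\big)=x^2\partial_x\big(\chi^2Z'/J'\big).$$

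Take imaginary parts and divide by $\pi x^2$. ∎

By (2.2) and (7.4), $F_{\rho_\chi}$ and $|\rho_\chi|$ are affine in $\chi$. Thus

$$[\rho_0]\quad\text{and}\quad\tfrac12[\rho_{t\chi}]+\tfrac12[\rho_{-t\chi}]\quad\text{have the same }F\text{ and the same mass.}\tag{7.6}$$

Take $[a,b]=[1,2]$ and $g<\min(1,c)$. Then $|\rho_0|<\min(1,c)$, so $qv_0^2<1$. The map $Z$ sends $0<|v|<q^{-1/2}$ conformally onto the complement of a segment $E\subset(0,\infty)$. The function

$$R(v)=\frac{J(v)}{Z(v)}=\frac{1-v_0v}{1-qv_0v}$$

has no zero or pole in $|v|\le q^{-1/2}$. By (2.2) and Stieltjes inversion, $\Theta_{\rho_{t\chi}}$ is supported on $E$. Its density at $x=Z(v)$, with $v=q^{-1/2}e^{i\theta}$, is $-\pi^{-1}\operatorname{Im}[R/(1+t\chi)]$.

Suppose that the quantity in Theorem 4.2 is estimable. Apply (∗) to (7.6) and differentiate twice at $t=0$. This gives

$$\int_Ef(x)\operatorname{Im}\big[R(v)\,v^4(1-v^2)^4P(v)^2\big]dx=0$$

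for every real polynomial $P$. Squares span the real polynomials, so $P^2$ may be replaced by any real polynomial. By uniform approximation on $|v|\le q^{-1/2}<1$, it may be replaced by $v^{j-4}R^{-1}(1-v^2)^{-4}$ for any $j\ge4$. Therefore

$$\int_0^\pi f(x(\theta))\sin\theta\,\sin j\theta\,d\theta=0,\qquad j\ge4.$$

Hence $f$ is a polynomial of degree at most two on $E$.

Admissibility is invariant under rescaling of the observations, so the same holds on $sE$ for every $s>0$. These intervals overlap and cover $(0,\infty)$. ∎

### Proof of Theorem 4.3

If $\Psi$ depends only on three moments, it is a continuous function on the compact convex set of possible moment triples. Evaluate this function at the point of that set nearest to $(\hat h_1,\hat h_2,\hat h_3)$, and use Corollary 3.1.

Conversely, suppose that $\Psi(H_n)$ is estimable. Fix a compact interval $I\subset(0,M]$, a mass $c_0<c$ and $g>0$. Let $\mathcal U$ be the set of strictly positive continuous densities on $I$ with mass $c_0$ and first moment $g$. For $\rho\in\mathcal U$, write $\Psi[\rho]=\Psi(H_{[\rho]})$.

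Let $C_0(I)$ denote the continuous functions on $I$ that vanish at its endpoints. Let $\mathcal V\subset C_0(I)$ be the linear span of all functions

$$D=\tfrac12(\rho_{t\chi}+\rho_{-t\chi})-\rho_0$$

from Lemma 7.2, with this $g$ and with $[a,b]\subset I$. They have zero mass and zero first moment.

**Step 1: invariance.** Let $\rho\in\mathcal U$. For small $w>0$, the density $\rho'=(\rho-w\rho_0)/(1-w)$ is positive and has first moment $g$. Apply (∗) to

$$(1-w)[\rho']+w[\rho_0]\qquad\text{and}\qquad(1-w)[\rho']+\tfrac w2[\rho_{t\chi}]+\tfrac w2[\rho_{-t\chi}].$$

This gives $\Psi[\rho+wD]=\Psi[\rho]$. For fixed $D$, the permitted range of $w$ is locally uniform in $\rho$. So $\Psi[\rho+\sum_iw_iD_i]$ is locally constant on the open convex set of $(w_i)$ where its argument is positive, and is therefore constant there. By continuity, $\Psi$ is constant on $\mathcal U\cap(\rho+\overline{\mathcal V})$, where the closure is in supremum norm.

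**Step 2: $\overline{\mathcal V}$ contains every function in $C_0(I)$ orthogonal to $1,x,x^2,x^3$.** Let $L$ be a finite signed measure on the interior of $I$ that annihilates $\mathcal V$. By the Hahn–Banach theorem, it suffices to show that $L$ has a polynomial density of degree at most three.

The measure $L$ annihilates (7.5), where $P^2$ may again be replaced by any real polynomial. On the unit circle, $(1-v^2)^3=8iv^3\sin^3\theta$. Put

$$u_l=\int_{[a,b]}\partial_x(\sin^3\theta\cos l\theta)\,dL,\qquad x=x_0+2r\cos\theta.$$

Replacing $P^2$ by $v^{l-7}$ gives $u_{l+2}=u_l/q$ for $l\ge7$. Therefore

$$h(x)=u_0+2\sum_{l\ge1}u_l\cos l\theta$$

is a polynomial in $x$ of degree at most six plus a linear combination of two Poisson kernels. These kernels are multiples of $1/(x-J(\pm q^{-1/2}))$.

By definition of $h$,

$$\int_{[a,b]}\partial_x\big(\psi(x)\sin^3\theta\big)\,dL=\frac1\pi\int_0^\pi h\psi\,d\theta$$

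for polynomials $\psi$, and by density for all $\psi\in C^1[a,b]$. Take $\psi=\phi/\sin^3\theta$ with $\phi\in C_c^\infty(a,b)$. We find that the distributional derivative of $L$ on $(a,b)$ is

$$-\frac{h(x)}{2\pi r\sin^4\theta},\qquad\text{where }\ \sin^2\theta=\frac{(x-a)(b-x)}{4r^2}.$$

This is a rational function that is $O(x^2)$ at infinity. Its poles lie in $\{a,b,J(\pm q^{-1/2})\}$. It does not depend on $[a,b]$, since two rational functions that agree on an interval coincide.

Let $r\to0$ with $x_0$ fixed. Then $|v_0|\sim r/x_0$ and $q\sim gx_0/r^2$, so the possible poles tend to $x_0$ and $x_0\pm\sqrt{gx_0}$. No point belongs to this set for all $x_0$ in an interval. The rational function therefore has no poles and is a polynomial of degree at most two. This proves the claim.

**Step 3: approximation.** Let $H,H'$ be probability measures on $[0,M]$ with the same first three moments. Let $Y$ have a smooth density with compact support in $(0,1)$. For small $\delta>0$, let $\phi$ and $\tilde\phi$ be the densities of $(1-3\delta)X+\delta M(1+Y)$, where $X$ is independent of $Y$ and has law $H$ or $H'$, respectively.

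With $I=[\delta M,M]$, both densities lie in $C_0(I)$, and their moments agree up to order three. By Steps 1 and 2,

$$\Psi\big[c(1-2\delta)\phi+c\delta/|I|\big]=\Psi\big[c(1-2\delta)\tilde\phi+c\delta/|I|\big].$$

Letting $\delta\to0$ gives $\Psi(H)=\Psi(H')$. ∎

### Proof of Theorem 4.5

In Lemma 7.2, $\rho_0$ is proportional to $g$. Choose $g$ so that $|\rho_0|=c$. Put $J^*(v)=J(1/(qv))$. Laurent polynomials invariant under $v\mapsto1/(qv)$ are polynomials in $Z$, and $J(v_0)=Z(v_0)=0$. Hence there are affine functions $\ell$ and $\ell_1$ such that

$$JJ^*=Z\,\ell(Z),\qquad J+J^*=\ell_1(Z).$$

By (7.4), $Z/J\to1-c$ at $v_0$. So $\ell_1(0)=J^*(v_0)=(1-c)\ell(0)$.

For small $t>0$, put $Y=tv^3(1-v^2)^2$ and

$$B=Y^2J(J-J^*),\qquad B^*=Y^2J^*(J-J^*),\qquad A=Y(J-J^*)\sqrt{\frac{(1+B)(1-Y^2JJ^*)}{1-B^*}} .$$

Lemma 7.2 applies to $\chi=B$ and to $\chi=B\pm A$. Define

$$\mathfrak m_0=[\rho_B],\qquad\mathfrak m_1=\tfrac12[\rho_{B+A}]+\tfrac12[\rho_{B-A}].$$

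Both have mass $c$, because $B(v_0)=0$. They have the same $F$, whose Cauchy transform at $z=Z(v)$ is $\mathcal G=(1+B)/J$.

Direct calculation gives $(1+B)^2-A^2=(1+B)/(1-B^*)$. The average of the two functions $\omega$ for $\mathfrak m_1$ is therefore

$$J(1-B^*)=J-J^*B=\ell_1(z)-z\,\ell(z)\,\mathcal G(z).$$

By (2.2),

$$\Theta_{\mathfrak m_1}=\ell F-\ell_1(0)\delta_0=\ell\cdot\big(F+(c-1)\delta_0\big),$$

so $\xi_{\mathfrak m_1}=\ell$.

Since $A\not\equiv0$, this average differs from $J/(1+B)$. Hence $\Theta_{\mathfrak m_0}\ne\Theta_{\mathfrak m_1}$ and $d>0$. On the continuous part of the spectrum, Stieltjes inversion gives $\xi_{\mathfrak m_0}=\ell/|1+B|^2$. Thus $\xi_{\mathfrak m_0}$ has a continuous version, to which (2.3) applies. ∎
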